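# Discontinuous sweeping process with almost comparable prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Adly, Nacry and Thibault for the perturbed sweeping process with $r$-prox-regular sets requires a measure that dominates the Hausdorff distance between $C(s)$ and $C(t)$, that is, the larger of the two excesses. We prove that in finite dimension it is enough to dominate the smaller one, provided that the moving set has a qualitative one-sided continuity property and jumps less than $r$. No interior point is needed, and both excesses may have infinite variation. The solution has bounded variation and is unique among those that jump by projection. The same holds in any Hilbert space if the projection steps are locally close to subspaces of bounded finite dimension. This condition is automatic under the assumptions of Adly, Nacry and Thibault, so our theorem contains theirs. It cannot be omitted in any infinite-dimensional space. We apply the result to sets described by finitely many constraint functions.

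**Mathematics Subject Classification.** 34A60, 49J52, 49J53.

**Keywords and phrases.** Sweeping process, prox-regular set, measure differential inclusion, excess, catching-up algorithm, self-contracted curve.

## 1. Introduction

This paper concerns the time regularity that a moving set must have for the point it sweeps to follow a path of finite length. Let $\mathcal H$ be a real Hilbert space, $I=[T_0,T]$, and $C:I\rightrightarrows\mathcal H$ a set-valued mapping with nonempty closed values. Moreau's sweeping process with an external force $f$ is the measure differential inclusion

$$
(\mathcal P)\qquad -\mathrm du\in N(C(t);u(t))+f(t,u(t)),\qquad u(T_0)=u_0\in C(T_0).
$$

Solutions are usually obtained from the catching-up algorithm, which for $f=0$ projects the current point successively onto $C(t_1),C(t_2),\dots$. The central difficulty is to bound the length of the resulting polygon independently of the subdivision.

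Write $e(S,S')=\sup_{x\in S}d(x,S')$ for the excess of $S$ over $S'$. For $s<t$, the number $e(C(s),C(t))$ measures how much the set has retracted, and $e(C(t),C(s))$ how much it has expanded. Adly, Nacry and Thibault [1, Thms. 5.1 and 6.1] consider $r$-prox-regular sets for which a positive Radon measure $\mu$ satisfies

$$
\max\{e(C(s),C(t)),\,e(C(t),C(s))\}\le\mu(]s,t])\qquad(s\le t) \tag{1.1}
$$

and $\sup_{t>T_0}\mu(\{t\})<r/2$. For $f$ of linear growth and Lipschitz on bounded sets, they obtain exactly one solution whose largest jump is less than $r/2$. This removed, for such $f$, a compactness assumption of Edmond and Thibault [5].

Two ways of weakening (1.1) have been studied extensively. The first keeps only the bound on the retraction,

$$
e(C(s),C(t))\le\mu(]s,t])\qquad(s\le t), \tag{1.2}
$$

which still controls each step of the algorithm. It goes back to Moreau [11] for convex sets. Recupero [15] treated prox-regular sets with $f=0$ and jumps less than $r$. Truncated versions of (1.2) and (1.1) appear in [17] and [13], and integral perturbations in [18].

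The second way drops bounded variation and requires interior balls or cones. For prox-regular sets, see Colombo and Monteiro Marques [2], Krejčí, Monteiro and Recupero [7], Recupero and Stra [16], and the recent paper [6].

A separate line of work deals with decreasing families of convex subsets of $\mathbb R^n$, without perturbation. Their descent curves are self-contracted and hence have finite length. This is due to Manselli and Pucci [9], Daniilidis, David, Durand-Cartagena and Lemenant [4], and Longinetti, Manselli and Venturi [8]. The last paper also proves existence and uniqueness of such curves.

Our aim is to replace the maximum in (1.1) by a minimum:

$$
\min\{e(C(s),C(t)),\,e(C(t),C(s))\}\le\mu(]s,t])\qquad(s\le t). \tag{1.3}
$$

Thus, of any two positions of the set, one is contained in the other up to an error measured by $\mu$. Which one is contained in the other may depend arbitrarily on the pair. Condition (1.3) gives no bound on the steps of the algorithm. It holds, for instance, when only the expansion is controlled. It also holds when a nested family is run through along an arbitrary continuous function of time while being translated with bounded variation.

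We prove that in finite dimension (1.3) yields a solution of bounded variation, unique among those that jump by projection. The other assumptions on $C$ are $r$-prox-regularity, a one-sided continuity property with no rate, and jumps less than $r$. The assumptions on $f$ are those of [1].

Our main result, Theorem 5.1, is stated in an arbitrary Hilbert space. It uses a weaker, local form of (1.3). It also asks that the part of a projection step not controlled by $\mu$ be close to a finite-dimensional subspace. Both conditions follow from (1.2), so the theorems of [1] are special cases. Example 7.4 satisfies our assumptions but has infinite retraction, empty interior and no two nested values. We do not claim to contain the results based on interior cones, truncations or integral perturbations.

Section 2 fixes notation, and Section 3 proves the length estimate on which everything rests. Section 4 defines solutions. Existence and uniqueness are proved in Sections 5 and 6. Section 7 contains special cases and counterexamples, and Section 8 the application to constraints.

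## 2. Notation and preliminaries

We denote by $\mathbb B$ the closed unit ball of $\mathcal H$ and by $\lambda$ the Lebesgue measure. We allow $r\in\,]0,+\infty]$, with $1/r=0$ if $r=+\infty$.

### 2.1. Prox-regular sets

Let $S\subset\mathcal H$ be nonempty and closed, and let $x\in S$. The proximal normal cone $N(S;x)$ consists of those $\zeta$ for which some $c\ge0$ satisfies $\langle\zeta,y-x\rangle\le c\|y-x\|^2$ for all $y\in S$. The set $S$ is *$r$-prox-regular* if

$$
\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2r}\|y-x\|^2\qquad\text{for all }x,y\in S,\ \zeta\in N(S;x). \tag{2.1}
$$

This agrees with the definition in [1]. The following facts can be found in [3, 14].

**Proposition 2.1.** *Let $S$ be $r$-prox-regular. Its proximal, limiting and Clarke normal cones coincide. Every $y$ with $d(y,S)<r$ has a unique nearest point $P_S(y)$ in $S$, and $y-P_S(y)\in N(S;P_S(y))$. The mapping $P_S$ is $2$-Lipschitz on $\{d(\cdot,S)\le r/2\}$.*

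### 2.2. Differential measures

A right continuous mapping $z:[a,b]\to\mathcal H$ of bounded variation has a differential measure $\mathrm dz$, with $\mathrm dz(]s,t])=z(t)-z(s)$ and $\mathrm dz(\{a\})=0$. We write $|\mathrm dz|$ for its variation measure and $\operatorname{var}(z;s,t)$ for the variation of $z$ on $[s,t]$.

If $|\mathrm dz|\ll\nu$ for a positive Radon measure $\nu$, then $\mathrm dz$ has a density relative to $\nu$. By [12],

$$
\frac{\mathrm dz}{\mathrm d\nu}(s)=\lim_{t\downarrow s}\frac{\mathrm dz([s,t])}{\nu([s,t])}\qquad\text{for }\nu\text{-a.e. }s\in[a,b[. \tag{2.2}
$$

By [10] (see also [1, Prop. 3.2]),

$$
\|z(t)\|^2-\|z(s)\|^2\le2\int_{]s,t]}\Big\langle z,\frac{\mathrm dz}{\mathrm d\nu}\Big\rangle\,\mathrm d\nu\qquad(s\le t). \tag{2.3}
$$

## 3. Preparatory results

### 3.1. Two lemmas

The first lemma extends (2.1) to points outside the set.

**Lemma 3.1.** *If $S$ is $r$-prox-regular, $x\in S$ and $\zeta\in N(S;x)$, then*

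$$
\langle\zeta,z-x\rangle\le\|\zeta\|\Big(d(z,S)+\frac{\|z-x\|^2}{2r}\Big)\qquad\text{for all }z\in\mathcal H .
$$

*Proof.* For $r=+\infty$ this is immediate from (2.1). Let $r<+\infty$ and $\|\zeta\|=1$. By (2.1), $S$ misses the open ball of radius $r$ centered at $x+r\zeta$. Hence

$$
d(z,S)\ge r-\|z-x-r\zeta\|\ge r-\frac{\|z-x-r\zeta\|^2+r^2}{2r}=\langle\zeta,z-x\rangle-\frac{\|z-x\|^2}{2r}.\qquad\square
$$

For an integer $q\ge0$, put

$$
\gamma_q=\big(1+4\sqrt{q+2}\big)^{q+2},\qquad \theta_q=(10\gamma_q)^{-4}.
$$

The next lemma is a discrete form of the known length bound for self-contracted curves [4, 8, 9]. We reproduce the argument to fix the constant.

**Lemma 3.2.** *Let $X_0,\dots,X_N$ belong to a Euclidean space of dimension at most $q+1$. Assume that $\langle X_i-X_{i-1},X_j-X_i\rangle\ge0$ for $1\le i\le j\le N$. Then*

$$
\sum_{i=1}^N\|X_i-X_{i-1}\|\le\gamma_q\|X_N-X_0\|.
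$$

*Proof.* For $1\le i\le j$ we have

$$
\|X_j-X_{i-1}\|^2\ge\|X_j-X_i\|^2+\|X_i-X_{i-1}\|^2.
$$

In particular, $i\mapsto\|X_j-X_i\|$ is nonincreasing on $\{0,\dots,j\}$. Let $\alpha=1/(2\sqrt{q+2})$, and let $\Xi$ be an $\alpha$-net of the unit sphere with at most $(1+2/\alpha)^{q+1}$ elements.

Fix $i$ with $X_i\ne X_{i-1}$, and put $Y_j=X_j-X_{i-1}$ for $j\ge i$. Then $\|Y_j\|\ge\|Y_i\|>0$. For $i\le j\le k$ we have $\|Y_k-Y_j\|\le\|Y_k\|$, so $\langle Y_j,Y_k\rangle\ge0$.

Let $p$ be the element of least norm in the convex hull of the vectors $Y_j/\|Y_j\|$. It is a convex combination of at most $q+2$ of them, so $\|p\|^2\ge1/(q+2)$. By minimality, $\langle p/\|p\|,Y_j\rangle\ge\|p\|\,\|Y_j\|\ge2\alpha\|Y_j\|$. Therefore some $\xi\in\Xi$ satisfies

$$
\langle\xi,X_j-X_{i-1}\rangle\ge\alpha\|X_i-X_{i-1}\|\qquad\text{for all }j\ge i.
$$

The functions $h_\xi(i)=\min_{j\ge i}\langle\xi,X_j\rangle$, $\xi\in\Xi$, are nondecreasing. We have just shown that one of them increases by at least $\alpha\|X_i-X_{i-1}\|$ from $i-1$ to $i$. On the other hand,

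$$
h_\xi(N)-h_\xi(0)\le\max_j\|X_N-X_j\|=\|X_N-X_0\|.
$$

Summing over $i$ and $\xi$ gives the result. $\square$

### 3.2. Assumptions on the moving set

**(H1)** Every $C(t)$ is $r$-prox-regular.

**(H2)** For every $\varepsilon>0$ there is a subdivision $T_0=\tau_0<\dots<\tau_p=T$ such that $e(C(s),C(t))\le\varepsilon$ whenever $\tau_{k-1}\le s\le t<\tau_k$. Moreover,

$$
\Delta(t):=\limsup_{s\uparrow t}e(C(s),C(t))<r\qquad\text{for all }t\in\,]T_0,T].
$$

**(H3)** There are an integer $q\ge0$, a real $\rho$ with $0<\rho\le\theta_qr$, a positive Radon measure $\mu$ on $I$, and linear subspaces $V_{\bar x}\subset\mathcal H$ ($\bar x\in\mathcal H$) of dimension at most $q$ with the following properties. For all $s<t$ in $I$ with $t-s\le\rho$ and all $x\in C(s)$:

(a) if $y\in C(t)$ and $\|x-y\|\le\rho$, then

$$
\min\{d(x,C(t)),\,d(y,C(s))\}\le\mu(]s,t])+\theta_q\|x-y\|;
$$

(b) if $\|x-\bar x\|\le\rho$ and $d(x,C(t))\le\rho$, then

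$$
d\big(P_{C(t)}(x)-x,\,V_{\bar x}\big)\le\mu(]s,t])+\theta_q\,d(x,C(t)).
$$

The first part of (H2) holds whenever $C$ is right continuous with left limits for the Hausdorff distance. Condition (a) follows from (1.3). Condition (b) is void in finite dimension, where we take $V_{\bar x}=\mathcal H$. Under (1.2), both (a) and (b) hold with $q=0$.

From now on we write $\theta=\theta_q$ and $\gamma=\gamma_q$.

### 3.3. Length of the catching-up polygon

The following estimate bounds the sum of all the steps by the distance from the initial point to a single set, plus terms that are additive in time.

**Proposition 3.3.** *Assume (H1) and (H3). Let $t_0<\dots<t_N$ be points of $I$ with $t_N-t_0\le\rho$, and put $C_i=C(t_i)$. Let $x_0\in C_0$, and let $x_i,F_i\in\mathcal H$ satisfy*

$$
d(x_{i-1},C_i)+\|F_i\|\le\rho,\qquad x_i=P_{C_i}(x_{i-1}-F_i)\qquad(1\le i\le N).
$$

*If $L:=\sum_{i=1}^N\|x_i-x_{i-1}\|\le\rho$, then*

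$$
\theta L\le\max_{i}d(x_0,C_i)+\mu(]t_0,t_N])+3\sum_{i=1}^N\|F_i\|. \tag{3.1}
$$

*Proof.* We first show that the polygon never goes far from a set it has already visited. We then add one coordinate so that Lemma 3.2 applies.

Put $v_i=x_i-x_{i-1}$ and $\kappa=\theta^{1/4}=1/(10\gamma)$. For $i\le j$, define

$$
L_{i,j}=\sum_{i<l\le j}\|v_l\|,\qquad m_{i,j}=\mu(]t_i,t_j])+3\sum_{i<l\le j}\|F_l\|,\qquad w_{i,j}=\kappa^2L_{i,j}+\kappa^{-2}m_{i,j}.
$$

All three quantities are additive over adjacent ranges of indices.

**Step 1. Distance to a fixed point.** Let $\|z-x_l\|\le D\le\rho$. Since $\rho\le\theta r$,

$$
d(z,C_l)+\frac{\|z-x_l\|^2}{2r}\le d(z,C_l)+\frac{\theta D}2\le2D.
$$

Lemma 3.1, applied to $-(v_l+F_l)\in N(C_l;x_l)$, therefore gives

$$
\langle v_l,x_l-z\rangle\le\|v_l\|\Big(d(z,C_l)+\frac{\theta D}2\Big)+3\|F_l\|D. \tag{3.2}
$$

We also have $\|x_l-z\|^2-\|x_{l-1}-z\|^2\le2\langle v_l,x_l-z\rangle$. Consequently, if $\|z-x_l\|\le D\le\rho$ and $d(z,C_l)\le\delta$ for all $k<l\le j$, then

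$$
\|x_j-z\|^2\le\|x_k-z\|^2+(2\delta+\theta D)L_{k,j}+2Dm_{k,j}. \tag{3.3}
$$

**Step 2. Distance to an earlier set.** We claim that

$$
d(x_j,C_i)\le\sqrt5\,w_{i,j}\qquad(i\le j). \tag{3.4}
$$

Put $\delta=m_{i,j}+\theta L_{i,j}$. Let $k$ be the largest index in $\{i,\dots,j\}$ with $d(x_k,C_i)\le\delta$. It exists because $x_i\in C_i$. Since $d(x_k,C_i)\le L_{i,k}<r$, the point $z=P_{C_i}(x_k)$ is defined, and

$$
\|z-x_k\|\le\min\{\delta,L_{i,k}\}.
$$

Let $k<l\le j$. Then $\|z-x_l\|\le L_{i,j}\le\rho$, so (H3)(a) yields

$$
\min\{d(z,C_l),\,d(x_l,C_i)\}\le\delta .
$$

The second distance exceeds $\delta$ by the choice of $k$. Hence $d(z,C_l)\le\delta$. Now (3.3), with $D=L_{i,j}$, gives

$$
d(x_j,C_i)^2\le\|x_j-z\|^2\le\big(3\delta+\theta L_{i,j}+2m_{i,j}\big)L_{i,j}\le5\delta L_{i,j}.
$$

Since $\delta L_{i,j}=\kappa^2L_{i,j}w_{i,j}\le w_{i,j}^2$, the claim follows.

Use (3.2) with $l=i$, $z=x_j$ and $D=L_{i,j}$. As $\theta L_{i,j}\le w_{i,j}$ and $\sqrt5+\frac12\le3$, we obtain

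$$
\langle v_i,x_i-x_j\rangle\le3\|v_i\|w_{i,j}+w_{i-1,i}L_{i,j}\qquad(1\le i\le j). \tag{3.5}
$$

**Step 3. Lifting.** Let $Q$ be the orthogonal projection onto $V_{x_0}$. We have $\|x_{i-1}-x_0\|\le\rho$ and $d(x_{i-1},C_i)\le\|v_i\|\le\rho$. By Proposition 2.1, $\|x_i-P_{C_i}(x_{i-1})\|\le2\|F_i\|$. Thus (H3)(b) gives

$$
\|v_i-Qv_i\|\le\mu(]t_{i-1},t_i])+\theta\|v_i\|+2\|F_i\|\le w_{i-1,i}. \tag{3.6}
$$

Set

$$
W_{i,j}=2\big(\kappa L_{i,j}+\kappa^{-1}w_{i,j}\big)=4\kappa L_{i,j}+2\kappa^{-3}m_{i,j},\qquad X_i=(Qx_i,W_{0,i})\in V_{x_0}\times\mathbb R .
$$

By (3.5) and (3.6), for $1\le i\le j$,

$$
\langle Qv_i,Qx_i-Qx_j\rangle=\langle Qv_i,x_i-x_j\rangle\le3L_{i-1,i}w_{i,j}+2w_{i-1,i}L_{i,j}\le W_{i-1,i}W_{i,j}.
$$

The last inequality follows by keeping only the cross terms of the product. We have shown that $\langle X_i-X_{i-1},X_j-X_i\rangle\ge0$.

Since $W_{i-1,i}\ge w_{i-1,i}$, (3.6) also gives $\|X_i-X_{i-1}\|\ge\|v_i\|$. Lemma 3.2 then yields

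$$
L\le\gamma\big(\|x_N-x_0\|+4\kappa L+2\kappa^{-3}m_{0,N}\big). \tag{3.7}
$$

**Step 4. Absorption.** Let $M$ denote the right-hand side of (3.1). Apply (3.3) with $z=x_0$, $k=0$, $j=N$ and $D=L$:

$$
\|x_N-x_0\|^2\le\theta L^2+2LM\le(\kappa L+\kappa^{-1}M)^2 .
$$

Inserting this in (3.7), we find

$$
L\le5\gamma\kappa L+3\gamma\kappa^{-3}M=\frac L2+\frac{3M}{10\,\theta},
$$

which implies (3.1). $\square$

**Remark 3.4.** To our recollection, an extra coordinate that accumulates errors has been used in online optimization to restore self-contraction for perturbed projections onto nested convex sets. Here the sets are neither nested nor convex, and the errors are not known in advance to be summable. For this reason the extra coordinate has to contain the unknown length itself.

## 4. Concept of solution

We keep the assumptions of [1] on $f:I\times\mathcal H\to\mathcal H$.

**(F)** Each $f(\cdot,x)$ is strongly Lebesgue measurable. There is a nonnegative $\beta\in L^1(I)$ with

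$$
\|f(t,x)\|\le\beta(t)(1+\|x\|)\qquad\text{for all }t\in I,\ x\in\bigcup_{s\in I}C(s).
$$

For each $R>0$ there is a nonnegative $\ell_R\in L^1(I)$ such that $f(t,\cdot)$ is $\ell_R(t)$-Lipschitz on $R\mathbb B$.

Under (H3), the measure $\mathrm du$ need not be absolutely continuous relative to $\mu+\lambda$. We therefore leave the reference measure free, as Moreau does in [11].

**Definition 4.1.** A mapping $u:I\to\mathcal H$ is a solution of $(\mathcal P)$ if:

(a) $u$ is right continuous and of bounded variation, $u(T_0)=u_0$, and $u(t)\in C(t)$ for all $t$;

(b) for some positive Radon measure $\nu$ with $|\mathrm du|+\lambda\ll\nu$,

$$
\frac{\mathrm du}{\mathrm d\nu}(t)+f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\in-N(C(t);u(t))\qquad\nu\text{-a.e.} \tag{4.1}
$$

Solutions on compact subintervals are defined in the same way.

Let $\nu_0=|\mathrm du|+\lambda$. The left side of (4.1) equals the same expression for $\nu_0$, multiplied by $\mathrm d\nu_0/\mathrm d\nu$. Since $N(C(t);u(t))$ is a cone containing $0$, (4.1) holds for one admissible $\nu$ exactly when it holds for all of them. It can thus be checked separately on countably many intervals and points covering $I$, which allows us to concatenate solutions. At a jump it means that

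$$
u(t^-)-u(t)\in N(C(t);u(t)). \tag{4.2}
$$

When $|\mathrm du|\ll\mu+\lambda$, Definition 4.1 reduces to [1, Def. 4.1].

## 5. Existence result

For $s\le t$, put

$$
E(s,t)=\sup\{e(C(s'),C(t')):s\le s'\le t'\le t\}.
$$

The triangle inequality for the excess gives $E(s,t)\le E(s,\tau)+E(\tau,t)$ for $s\le\tau\le t$.

**Theorem 5.1.** *Let $\mathcal H$ be a real Hilbert space, and assume (H1)–(H3) and (F). For every $u_0\in C(T_0)$, problem $(\mathcal P)$ has a solution $u$ such that*

$$
u(t)=P_{C(t)}(u(t^-)),\qquad\|u(t)-u(t^-)\|\le\Delta(t)\qquad\text{for all }t\in\,]T_0,T]. \tag{5.1}
$$

*Moreover,*

$$
\theta\operatorname{var}(u;s,t)\le E(s,t)+\mu(]s,t])+3(1+\|u(s)\|+\rho)\int_s^t\beta\,\mathrm d\lambda \tag{5.2}
$$

*whenever $0\le t-s\le\rho$ and the right-hand side is at most $\theta\rho/2$.*

*Proof.* Steps 1–3 solve the problem on a short interval, and Step 4 continues the solution. Once the length is bounded, convergence follows the usual hypomonotonicity argument; compare [1] and [16, Thm. 4.1]. Step 4 uses Theorem 6.1, whose proof is independent of this section.

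Let $a<b$ in $I$ and $x_0\in C(a)$. Put $R=\|x_0\|+\rho$ and

$$
\omega(s,t)=E(s,t)+\mu(]s,t])+3(1+R)\int_s^t\beta\,\mathrm d\lambda .
$$

In Steps 1–3 we assume that

$$
b-a\le\rho,\qquad\omega(a,b)\le\theta\rho/2. \tag{5.3}
$$

**Step 1. Construction of approximate solutions.** Fix an integer $n\ge1$. By (H2) and the finiteness of $\mu+\beta\lambda$, there is a subdivision $a=t_0<\dots<t_N=b$, depending on $n$, such that

$$
\omega(s,t)\le1/n\qquad\text{whenever }t_{i-1}\le s\le t<t_i. \tag{5.4}
$$

As $n$ is arbitrary, this also shows that $\omega(s,t)\to0$ as $t\downarrow s$. Define

$$
F_i=\int_{t_{i-1}}^{t_i}f(\tau,x_{i-1})\,\mathrm d\tau,\qquad x_i=P_{C(t_i)}(x_{i-1}-F_i).
$$

With the notation of Proposition 3.3, we check by induction that $x_i$ is defined and $L_{0,i}\le\rho/2$. Suppose this holds up to $i-1$. Then $\|F_l\|\le(1+R)\int_{t_{l-1}}^{t_l}\beta\,\mathrm d\lambda$ for $l\le i$, so

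$$
d(x_{i-1},C(t_i))+2\|F_i\|\le\omega(a,b)\le\rho/2 .
$$

Hence $x_i$ is defined, $\|x_i-x_{i-1}\|\le\rho/2$, and $L_{0,i}\le\rho$. Proposition 3.3 improves the last bound to $L_{0,i}\le\omega(a,b)/\theta\le\rho/2$. This completes the induction.

Applied to $x_i,\dots,x_j$, the same proposition gives $L_{i,j}\le\omega(t_i,t_j)/\theta$. Therefore the normal vectors $\zeta_l=x_{l-1}-F_l-x_l\in N(C(t_l);x_l)$ satisfy

$$
\sum_{i<l\le j}\|\zeta_l\|\le\frac2\theta\,\omega(t_i,t_j)\le\rho. \tag{5.5}
$$

For $t\in[t_i,t_{i+1}[$, set

$$
\bar u_n(t)=x_i,\qquad u_n(t)=x_i-\int_{t_i}^tf(\tau,x_i)\,\mathrm d\tau,
$$

and let $u_n(b)=\bar u_n(b)=x_N$. Then $u_n(t_i^-)-u_n(t_i)=\zeta_i$. By (5.3) and (5.4), for all $t\in[a,b]$,

$$
\|u_n(t)-\bar u_n(t)\|\le\frac1n,\qquad d(u_n(t),C(t))\le\frac1n,\qquad\|u_n(t)-x_0\|\le\rho. \tag{5.6}
$$

**Step 2. Uniform convergence.** Let $p\ge n$ and $\varphi=\|u_n-u_p\|^2$. Between the nodes of the two subdivisions, $\varphi$ is absolutely continuous, and almost everywhere

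$$
\varphi'\le2\ell_R\Big(\sqrt\varphi+\frac2n\Big)\sqrt\varphi\le2\ell_R\varphi+\frac{8\rho}n\ell_R .
$$

Put $\zeta^n(t)=u_n(t^-)-u_n(t)$. Either this vector is zero, or $u_n(t)\in C(t)$ and it is normal to $C(t)$ at that point. Lemma 3.1 and (5.6) give

$$
\begin{aligned}
\varphi(t)-\varphi(t^-)&\le2\langle\zeta^n(t),u_p(t)-u_n(t)\rangle+2\langle\zeta^p(t),u_n(t)-u_p(t)\rangle\\
&\le\big(\|\zeta^n(t)\|+\|\zeta^p(t)\|\big)\Big(\frac2n+\frac{\varphi(t)}r\Big).
\end{aligned}
$$

Let $\Phi(t)=\sup_{[a,t]}\varphi$. Adding these contributions and using (5.5), we obtain

$$
\Phi(t)\le2\int_a^t\ell_R\Phi\,\mathrm d\lambda+\frac{2\rho}r\Phi(t)+\frac{8\rho\|\ell_R\|_{L^1}+4\rho}n .
$$

Since $2\rho/r\le1/2$, Gronwall's lemma gives $\Phi(b)=O(1/n)$, uniformly in $p\ge n$. Thus $u_n$ and $\bar u_n$ converge uniformly to a right continuous mapping $u$ with $u(a)=x_0$. By (5.6), $u(t)\in C(t)$ for all $t$. Lower semicontinuity of the variation, applied to $\bar u_n$, gives

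$$
\operatorname{var}(u;a,b)\le\omega(a,b)/\theta\le\rho/2. \tag{5.7}
$$

**Step 3. The limit is a solution.** The mappings

$$
z_n(t)=u_n(t)+\int_a^tf(\tau,\bar u_n(\tau))\,\mathrm d\tau=x_0-\sum_{a<t_i\le t}\zeta_i
$$

converge uniformly to $z(t)=u(t)+\int_a^tf(\tau,u(\tau))\,\mathrm d\tau$. Let $S_n(t)=\sum_{a<t_i\le t}\|\zeta_i\|$. By (5.4), (5.5) and the subadditivity of $\omega$,

$$
S_n(t)-S_n(s)\le\frac2\theta\Big(\frac1n+\omega(s,t)\Big)\qquad(s\le t).
$$

By Helly's theorem, a subsequence of $(S_n)$ converges pointwise to a nondecreasing function. The last inequality shows that this function is right continuous. Its differential measure $\sigma$ satisfies

$$
\|z(t)-z(s)\|\le\sigma(]s,t])\le\frac2\theta\,\omega(s,t). \tag{5.8}
$$

Take $\nu=\sigma+\lambda$. Then $|\mathrm du|\ll\nu$, and we must show that $-\frac{\mathrm dz}{\mathrm d\nu}(s)\in N(C(s);u(s))$ for $\nu$-a.e. $s$.

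Let $s<t$ and $y\in C(s)$. For each node $t_i\in\,]s,t]$, Lemma 3.1 gives

$$
\langle\zeta_i,y-u(s)\rangle\le\|\zeta_i\|\Big(\omega(s,t)+\frac{\|y-x_i\|^2}{2r}+\|x_i-u(s)\|\Big).
$$

Sum over these nodes and pass to the limit along the subsequence. With $\eta(s,t)=\sup_{[s,t]}\|u-u(s)\|$, we get

$$
\langle z(s)-z(t),y-u(s)\rangle\le\nu(]s,t])\Big(\omega(s,t)+\eta(s,t)+\frac{(\|y-u(s)\|+\eta(s,t))^2}{2r}\Big).
$$

Suppose that $\nu(\{s\})=0$ and that (2.2) holds at $s$. Dividing by $\nu(]s,t])$ and letting $t\downarrow s$ gives

$$
\Big\langle-\frac{\mathrm dz}{\mathrm d\nu}(s),y-u(s)\Big\rangle\le\frac{\|y-u(s)\|^2}{2r}\qquad\text{for all }y\in C(s).
$$

This is the required inclusion at $s$.

Suppose now that $\nu(\{s\})>0$, so that $s>a$. If $s$ is not a node of the $n$th subdivision, then (5.4) and (5.8) give $\nu(\{s\})\le2/(n\theta)$. Hence $s$ is a node for all large $n$. For those $n$,

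$$
u_n(s)=P_{C(s)}(u_n(s^-)),\qquad d(u_n(s^-),C(s))\le\rho\le r/2 .
$$

Uniform convergence and Proposition 2.1 give $u(s)=P_{C(s)}(u(s^-))$, and hence (4.2). So $u$ is a solution on $[a,b]$.

**Step 4. Continuation.** Put $\varepsilon=\theta\rho/6$. Choose a subdivision $(\tau_k)$ of $I$, of mesh at most $\rho$, such that $E(s,t)\le\varepsilon$ and $\mu(]s,t])\le\varepsilon$ whenever $\tau_{k-1}\le s\le t<\tau_k$. Suppose that $u$ has been constructed up to $a_0=\tau_{k-1}$.

Given $u$ up to $a_j<\tau_k$, put $c_j=3(1+\|u(a_j)\|+\rho)$. If $c_j\int_{a_j}^{\tau_k}\beta\,\mathrm d\lambda>\varepsilon$, choose $a_{j+1}\in\,]a_j,\tau_k[$ with

$$
c_j\int_{a_j}^{a_{j+1}}\beta\,\mathrm d\lambda=\varepsilon .
$$

Then (5.3) holds on $[a_j,a_{j+1}]$, and we extend $u$ to that interval. By (5.7), $c_j\le c_0+3j\rho/2$. If this procedure never stopped, we would have $\int_I\beta\,\mathrm d\lambda\ge\sum_j\varepsilon/c_j=+\infty$.

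It therefore stops at some $a_j$, and then (5.3) holds on $[a_j,b]$ for every $b\in\,]a_j,\tau_k[$. The corresponding solutions have jumps at most $\rho/2<r$, so they extend one another by Theorem 6.1. They define $u$ on $[a_j,\tau_k[$, with variation at most $\rho/2$ there. In particular $u(\tau_k^-)$ exists, and

$$
d(u(\tau_k^-),C(\tau_k))=\lim_{s\uparrow\tau_k}d(u(s),C(\tau_k))\le\Delta(\tau_k)<r .
$$

Setting $u(\tau_k)=P_{C(\tau_k)}(u(\tau_k^-))$ gives a solution up to $\tau_k$.

After finitely many such stages we have a solution on $I$ whose jumps are all less than $r$. Theorem 6.1 gives (5.1). When (5.3) holds for $[a,b]=[s,t]$ and $x_0=u(s)$, that theorem also identifies $u$ on $[s,t]$ with the local solution of Steps 1–3. Then (5.2) is (5.7). $\square$

## 6. Uniqueness

Uniqueness does not require (H3).

**Theorem 6.1.** *Assume (H1), (H2) and (F). Let $[a,b]\subset I$ and $x_0\in C(a)$. There is at most one solution on $[a,b]$ with $u(a)=x_0$ and*

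$$
\|u(t)-u(t^-)\|<2r-\Delta(t)\qquad\text{for all }t\in\,]a,b]. \tag{6.1}
$$

*A solution satisfies (6.1) if and only if it satisfies (5.1) on $]a,b]$.*

Condition (6.1) holds if all jumps are at most $r$. It is void for convex sets.

*Proof.* Since $\Delta(t)<r$, (5.1) implies (6.1). Conversely, let $u$ be a solution satisfying (6.1), and let $t\in\,]a,b]$. Since $u(s)\in C(s)$ for $s<t$, we have $d(u(t^-),C(t))\le\Delta(t)<r$. So $p=P_{C(t)}(u(t^-))$ is defined.

The vectors $\zeta=u(t^-)-u(t)$ and $\zeta'=u(t^-)-p$ are normal to $C(t)$ at $u(t)$ and at $p$, respectively. By (2.1),

$$
\|p-u(t)\|^2=\langle\zeta-\zeta',p-u(t)\rangle\le\frac{\|\zeta\|+\|\zeta'\|}{2r}\|p-u(t)\|^2 .
$$

As $\|\zeta\|+\|\zeta'\|<2r$, we conclude that $u(t)=p$. This proves (5.1).

Now let $u_1,u_2$ be two such solutions, and put $t_*=\sup\{t:u_1=u_2\text{ on }[a,t]\}$. By (5.1), $u_1(t_*)=u_2(t_*)$. Suppose that $t_*<b$.

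Take $\nu=|\mathrm du_1|+|\mathrm du_2|+\lambda$, and let $\xi_1,\xi_2$ be the corresponding left sides of (4.1). Let $R$ bound both solutions, and put $\varphi=\|u_1-u_2\|^2$. By (2.3), (2.1) and (F),

$$
\varphi(t)\le\int_{]t_*,t]}\varphi\,\mathrm d\pi\quad(t\ge t_*),\qquad\text{where}\quad\pi=\frac{\|\xi_1\|+\|\xi_2\|}r\,\nu+2\ell_R\lambda .
$$

The measure $\pi$ is finite, so $\pi(]t_*,t'])<1$ for some $t'>t_*$. Taking the supremum over $[t_*,t']$ shows that $\varphi=0$ there. This contradicts the definition of $t_*$. $\square$

## 7. Special cases and sharpness

### 7.1. Three consequences

We first recover Theorems 5.1 and 6.1 of [1], with (1.2) in place of (1.1) and $r$ in place of $r/2$. For $f=0$, well-posedness in this case is due to Recupero [15].

**Corollary 7.1.** *In any real Hilbert space, assume (H1), (F) and (1.2), with $\mu(\{t\})<r$ for all $t>T_0$. Then $(\mathcal P)$ has exactly one solution satisfying (6.1). It satisfies $\|u(t)-u(t^-)\|\le\mu(\{t\})$ and $|\mathrm du|\ll\mu+\lambda$. For every positive Radon measure $\nu$ equivalent to $\mu+\lambda$,*

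$$
\Big\|\frac{\mathrm du}{\mathrm d\nu}+f(\cdot,u)\frac{\mathrm d\lambda}{\mathrm d\nu}\Big\|\le\frac{\mathrm d\mu}{\mathrm d\nu}+\|f(\cdot,u)\|\frac{\mathrm d\lambda}{\mathrm d\nu}\qquad\nu\text{-a.e.}
$$

*Proof.* Condition (H2) holds with $\Delta(t)\le\mu(\{t\})$, and (H3) holds with $q=0$. So Theorems 5.1 and 6.1 apply.

In Step 1 of the existence proof we now have $\|\zeta_i\|\le\mu(]t_{i-1},t_i])+\|F_i\|$. Together with (5.4), this gives

$$
\|z_n(t)-z_n(s)\|\le\frac1n+\mu(]s,t])+\int_s^t\|f(\tau,\bar u_n(\tau))\|\,\mathrm d\tau .
$$

Hence $|\mathrm du+f(\cdot,u)\lambda|\le\mu+\|f(\cdot,u)\|\lambda$ on each interval $]a,b]$ of the construction. At the points $\tau_k$ the same inequality follows from (5.1). It therefore holds on $I$, which proves the remaining assertions. $\square$

**Corollary 7.2.** *Let $\dim\mathcal H<+\infty$, and assume (H1), (H2), (F) and (1.3). For every $u_0\in C(T_0)$, problem $(\mathcal P)$ has exactly one solution satisfying (6.1).*

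*Proof.* Condition (H3) holds with $q=\dim\mathcal H$ and $V_{\bar x}=\mathcal H$. $\square$

For compact convex sets of bounded expansion, the only remaining condition is an obviously necessary one.

**Corollary 7.3.** *Let $\dim\mathcal H<+\infty$ and assume (F). Let the sets $C(t)$ be compact and convex, with $e(C(t),C(s))\le\mu(]s,t])$ for $s\le t$, where $\mu$ is a positive Radon measure. The following are equivalent:*

(i) *for all $s\in[T_0,T[$ and $x\in C(s)$, there is a solution on $[s,T]$ starting from $x$;*

(ii) *for all such $s$ and $x$, $\lim_{t\downarrow s}d(x,C(t))=0$.*

*The solutions are then unique.*

*Proof.* Right continuity of solutions shows that (i) implies (ii).

Assume (ii). The distance functions are $1$-Lipschitz and $C(s)$ is compact, so $e(C(s),C(t))\to0$ as $t\downarrow s$. Thus $C$ is right continuous for the Hausdorff distance.

All the sets lie in the compact set $K=C(T_0)+\mu(I)\mathbb B$. For $y\in K$, the function $t\mapsto d(y,C(t))+\mu(]T_0,t])$ is bounded and nondecreasing. Hence the functions $d(\cdot,C(t))$ have left limits in $t$, pointwise and therefore uniformly on $K$. So $C$ has left limits for the Hausdorff distance. Thus (H2) holds with $r=+\infty$, and Corollary 7.2 applies. $\square$

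### 7.2. Examples

**Example 7.4 (infinite retraction and empty interior).** Put $R_3=1$ and $R_{k+1}=R_k\cos(\pi/k)$, so that $R_k\downarrow R_\infty>0$. We define planar convex sets $K(t)$, $t\in[0,1]$.

During the interval $[1-3/k,\,1-3/(k+1)]$, start from the disc of radius $R_k$ centered at $0$. Remove, one after another, the $k$ caps lying outside an inscribed regular $k$-gon. Each cap is cut by a line parallel to its chord and advancing at constant speed. Then intersect the polygon with a concentric disc whose radius decreases continuously from $R_k$ to $R_{k+1}$. Finally, let $K(1)$ be the disc of radius $R_\infty$.

The family $K$ is nonincreasing and Hausdorff continuous. Its total retraction is at least

$$
\sum_{k\ge3}kR_k\big(1-\cos(\pi/k)\big)=+\infty .
$$

Let $U(t)$ be the rotation of $\mathbb R^3$ through the angle $t$ about the first axis. For any continuous $\alpha:[0,1]\to[0,1]$, set

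$$
C(t)=U(t)\big(K(\alpha(t))\times\{0\}\big).
$$

The excesses between $C(s)$ and $C(t)$ differ by at most $|t-s|$ from those between $K(\alpha(s))$ and $K(\alpha(t))$. So (1.3) holds with $\mu=\lambda$, and Corollary 7.2 applies. The sets $C(t)$ have empty interior, and no two of them are nested. They lie in the unit ball, so truncation does not help.

For $\alpha(t)=t$ the retraction is infinite. Alternatively, let $\alpha$ make successive excursions of amplitude $c/\log n$ within the time during which one cap is cut. Then both excesses have infinite $p$-variation for every finite $p$.

In the next three examples, $I=[0,1]$, $f=0$ and $u_0=0$.

**Example 7.5 ((H3)(b) cannot be omitted in any infinite-dimensional space).** Let $(e_k)_{k\ge1}$ be orthonormal. Let $c_k$ equal $0$ on $[0,1-1/k]$, equal $1/k$ on $[1-1/(k+1),1]$, and be affine in between. Put

$$
c(t)=\sum_kc_k(t)e_k,\qquad C(t)=\Big\{\sum_k\xi_ke_k:\ c_k(t)\le\xi_k\le1/k\Big\}.
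$$

These sets are compact, convex and nonincreasing, so (1.3) holds with $\mu=0$. The curve $c$ is continuous and $e(C(s),C(t))\le\|c(t)-c(s)\|$, so (H2) holds.

On each $[0,b]$ with $b<1$, the curve $c$ is a Lipschitz solution, and it is the only solution by Theorem 6.1. Its total length is $\sum1/k=+\infty$. Hence $(\mathcal P)$ has no solution. The statement of Corollary 7.2 is therefore true exactly in finite dimension.

**Example 7.6 (one jump of size exactly $r$ can destroy existence).** Let $r<+\infty$, let $\mathcal H=L^2(0,1)$, and let $A$ be multiplication by the variable. The set $K=A(\mathbb B)$ is closed and convex, with empty interior. Put $S=\{y:d(y,K)\ge r\}$.

At a boundary point $y$ of $S$, let $v=y-P_K(y)$. The function $d(\cdot,K)$ is $C^1$ near $y$, with gradient $v/r$ at $y$, so $N(S;y)\subset-\mathbb R_+v$. The open ball of radius $r$ about $P_K(y)$ misses $S$. Hence $S$ is $r$-prox-regular.

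Moving along normal rays to $K$ shows that $d(x,S)\le r$ for $x\notin K$, and by density for all $x$. So the moving set defined by $C(t)=\mathcal H$ for $t<1$ and $C(1)=S$ satisfies (1.1) with $\mu=r\delta_1$.

A solution would vanish on $[0,1[$, and $y=u(1)$ would satisfy $0\ne-y\in N(S;y)$. Then $y$, and hence $P_K(y)$, would be a multiple of $v$. But $P_K(y)$ maximizes $\langle v,\cdot\rangle$ over $K$, so $P_K(y)=A^2v/\|Av\|$. This is impossible, because $A^2$ has no eigenvector.

**Example 7.7 (the inequality in (6.1) must be strict).** In $\mathbb R$, let $0\le h<r<+\infty$. Put $C(t)=\{0,2r\}$ for $t<1$ and $C(1)=\{-h,2r-h\}$. These sets are $r$-prox-regular and $\Delta(1)=h$. Staying at $0$ on $[0,1[$ and then moving to either point of $C(1)$ gives a solution. The second of these solutions has a jump of size exactly $2r-\Delta(1)$.

## 8. Application to moving sets described by constraints

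### 8.1. Finitely many constraint functions in a Hilbert space

Condition (H3)(b) holds naturally when the constraint involves only finitely many smooth functions of the state.

**Theorem 8.1.** *Let $G:\mathcal H\to\mathbb R^q$ have a $\Lambda$-Lipschitz derivative, with $\|DG(x)^*\xi\|\ge c|\xi|$ for all $x$ and $\xi$, where $c>0$. Put $r=c/\Lambda$. Let $K:I\rightrightarrows\mathbb R^q$ have nonempty closed convex values. Assume that $K$ satisfies (1.3), and (H2) with $cr$ in place of $r$.*

*Then $C(t)=G^{-1}(K(t))$ satisfies (H1)–(H3). Consequently, under (F), problem $(\mathcal P)$ has exactly one solution satisfying (6.1) for each $u_0\in C(T_0)$.*

*Proof.* The right inverse $B(x)=DG(x)^*(DG(x)DG(x)^*)^{-1}$ is locally Lipschitz in $x$ and has norm at most $1/c$. For $\eta\in\mathbb R^q$, the solution of $y'=B(y)\eta$, $y(0)=x$, satisfies $G(y(1))=G(x)+\eta$ and $\|y(1)-x\|\le|\eta|/c$. Thus $C(t)$ is nonempty and

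$$
d(x,C(t))\le c^{-1}d(G(x),K(t))\qquad\text{for all }x\in\mathcal H. \tag{8.1}
$$

It follows that $e(C(s),C(t))\le c^{-1}e(K(s),K(t))$ for all $s,t$. This gives (H2), and (H3)(a) with the measure $\mu/c$.

Let $\zeta\in N(C(t);x)$. If $G(x)+DG(x)h\in K(t)$, then convexity and (8.1) give $d(x+\tau h,C(t))=O(\tau^2)$ as $\tau\downarrow0$, so $\langle\zeta,h\rangle\le0$. Taking $h\in\ker DG(x)$ shows that $\zeta=DG(x)^*\xi$ for some $\xi$. Surjectivity of $DG(x)$ then shows that $\xi\in N(K(t);G(x))$. For $y\in C(t)$ we obtain

$$
\langle\zeta,y-x\rangle\le\langle\xi,G(y)-G(x)\rangle+\frac\Lambda2|\xi|\,\|y-x\|^2\le\frac{\|\zeta\|}{2r}\|y-x\|^2 ,
$$

which is (H1).

Finally, let $V_{\bar x}$ be the range of $DG(\bar x)^*$, and choose a real $\rho$ with $0<\rho\le\theta r/2$. Suppose that $\|x-\bar x\|\le\rho$ and $d(x,C(t))\le\rho$. Put $p=P_{C(t)}(x)$. Then $x-p=DG(p)^*\xi$ for some $\xi$, and $\|p-\bar x\|\le2\rho$. Hence

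$$
d(p-x,V_{\bar x})\le2\rho\Lambda|\xi|\le\frac{2\rho}r\|x-p\|\le\theta\,d(x,C(t)).
$$

This is (H3)(b). $\square$

For example, let $h:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with bounded sublevel sets. These sets are nested, and they depend continuously on the level in $[\min h,+\infty[$. Right continuity follows from compactness. Left continuity follows by contracting a sublevel set towards a minimizer. With $G$ as above, Theorem 8.1 therefore applies to

$$
C(t)=\{x\in\mathcal H:\ h(G(x)-v(t))\le\alpha(t)\}
$$

for every continuous $v:I\to\mathbb R^q$ of bounded variation and every continuous $\alpha\ge\min h$. The level $\alpha$ may be arbitrarily rough, and it may reach $\min h$, where Slater's condition fails.

### 8.2. A rough inequality constraint

The term $\theta\|x-y\|$ in (H3)(a) covers sets that cross one another at a small angle. Let $S\subset\mathbb R^q$ be closed, and suppose that the sets $C(t)=\{x\in S:g(t,x)\le0\}$ satisfy (H1) and the error bound

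$$
d(x,C(t))\le c\max\{g(t,x),0\}\qquad(x\in S,\ t\in I).
$$

Put $\psi_{s,t}=g(t,\cdot)-g(s,\cdot)$. Assume that its supremum norm and its Lipschitz constant on $S$ tend to $0$ uniformly as $|t-s|\to0$. Then (H2) holds with $\Delta=0$.

For $x\in C(s)$ and $y\in C(t)$ we have $g(t,x)+g(s,y)\le\psi_{s,t}(x)-\psi_{s,t}(y)$. Therefore

$$
\min\{d(x,C(t)),\,d(y,C(s))\}\le\frac c2\operatorname{Lip}(\psi_{s,t})\,\|x-y\| .
$$

So (H3) holds with $\mu=0$ for small $\rho$, and under (F) Theorems 5.1 and 6.1 apply. Here $S$ may have corners and empty interior, and no modulus of continuity in time is prescribed for $g$.

## 9. Concluding remarks

Under (H1), (H2) and the finite-dimensional condition (H3)(b), approximate comparability of the sets is enough to produce a solution of bounded variation. The examples show that (H3)(b) cannot be removed, and that the bounds on the jumps in (H2) and (6.1) cannot be relaxed to non-strict inequalities.

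We have not optimized $\theta_q$, and we do not know whether the constant in (H3)(a) can be chosen independently of the dimension. It also remains to find a natural condition that contains both (H3) and the interior cone condition of [16].
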